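# A SHORT PROOF OF CONSISTENCY FOR TRIGONOMETRIC AND POLYNOMIAL LEAST SQUARES ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Popiński's theorems on $L^2$-consistency of trigonometric and polynomial least squares regression estimators with random observation points are proved by a short argument that uses no matrices. The normal equations are tested against a single function, and one variance bound controls the result. The hypotheses are the original ones, except that the condition $N^4/n\to0$ for polynomials is relaxed to $N^3/n\to0$. The same inequality gives consistency in the uniform norm. A short proof of the necessary condition for convergence of the integrated mean-square error is included.

2020 *Mathematics Subject Classification*: 62G08, 62G20.

*Key words and phrases*: least squares, random design, series estimator, consistency.

## 1. Introduction

Suppose that we observe $y_i=f(x_i)+\eta_i$, $i=1,\dots,n$, and wish to recover $f\in L^2[a,b]$. The points $x_i$ are drawn independently from a density $\varrho$ on $[a,b]$. The errors $\eta_i$ are i.i.d. and independent of the points, with mean zero and variance $\sigma^2\in(0,\infty)$.

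Fix a complete orthonormal system $e_0,e_1,\dots$ in $L^2[a,b]$ and put

$$V_N=\operatorname{span}\{e_0,\dots,e_N\},\qquad c_k=\int_a^b fe_k,\qquad p_N=\sum_{k>N}c_k^2 .$$

The estimator $\widehat f_N=\sum_{k=0}^N\widehat c_ke_k$ is any measurably chosen minimizer of $\sum_i(y_i-v(x_i))^2$ over $v\in V_N$. It satisfies the normal equations

$$\sum_{i=1}^n v(x_i)\bigl(\widehat f_N(x_i)-y_i\bigr)=0\qquad\text{for all }v\in V_N. \tag{1}$$

Sections 2 and 3 concern two systems: the trigonometric system on $[0,2\pi]$, with $N$ even so that $V_N$ consists of the trigonometric polynomials of degree at most $N/2$, and the Legendre system on $[-1,1]$. For both, a product of two elements of $V_N$ lies in $V_{2N}$. Section 2 proves the main result of Popiński [9], consistency in the $L^2$-norm. Sections 3 and 4 prove the other theorems of that paper. Our theorems are numbered as in [9], and no result of [9] is used.

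The proof in [9] estimates the smallest eigenvalue of the empirical Gram matrix, derives a trace formula for the risk, and uses two further lemmas to bound the bias. Later results on these estimators appear in [10, 11].

The shortest earlier argument known to us is that of Newey [8], who already obtained $L^2$ and uniform rates under the growth conditions used below. It has three steps: bound the deviation of the Gram matrix in mean square, deduce that the matrix has a bounded inverse with high probability, and bound the vectors to which the inverse is applied.

Cohen, Davenport and Leviatan [3] and Belloni, Chernozhukov, Chetverikov and Kato [1] admit larger $N$ by using matrix concentration inequalities in the first step. The recent uniform bounds of Maran and Szepesvári [7] also go through the inverse Gram matrix. Lecué and Mendelson [5], under different assumptions, estimate a quadratic and a linear empirical process separately.

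Here the three steps are replaced by one. The product of the estimation error and the residual lies in a fixed space of dimension $3N+2$. Its sample mean is zero, and its true mean is the squared norm of the estimation error. So it suffices to compare sample means with true means on that space.

The ingredients are known. The comparison of means through an orthonormal basis is standard (see, e.g., the proof of Lemma 2.2 in [5]). Testing discrete equations against the error is the device behind Strang's first lemma for finite elements [2]. Doubling the degree is usual for exact quadrature [3, Section 3]. Adjoining the response to the model space is familiar from Sarlós's analysis of sketched least squares (see [4, Proposition 5.3]). What we have not found in the literature is their combination in Lemma 2.2 below.

We quote two classical facts. The normalized Legendre polynomials satisfy $e_k^2\le(2k+1)/2$ on $[-1,1]$ (see [12]). The second fact is needed only for Theorem 3.1. Write $d_N(f)=\inf_{v\in V_N}\|f-v\|_\infty$. By Jackson's theorem [6], in the trigonometric case every $2\pi$-periodic $f$ that is Lipschitz of order $\alpha\in(0,1]$ satisfies

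$$d_N(f)=O(N^{-\alpha}). \tag{2}$$

## 2. Consistency in the $L^2$-norm

In this section and the next we assume that $\varrho\ge c>0$ and $\int_a^b f^2\varrho<\infty$. The latter holds whenever $\varrho$ or $f$ is bounded. Let $\mu$ be the law of $(x_1,y_1)$. For a function $w(x,y)$ put

$$Mw=\int w\,d\mu,\qquad M_nw=\frac1n\sum_{i=1}^n w(x_i,y_i),\qquad \|w\|^2=M(w^2).$$

If $w$ depends on the sample, the sample is held fixed in these integrals. For a function of $x$ alone, $\|v\|^2=\int_a^b v^2\varrho$. The unweighted norm of $L^2[a,b]$ is written $\|v\|_2$.

We need two lemmas, the first of which is standard.

**LEMMA 2.1.** *Every $v\in V_N$ satisfies $\|v\|_\infty\le K_N\|v\|$, where $K_N^2=(N+1)/(2\pi c)$ for the trigonometric system and $K_N^2=(N+1)^2/(2c)$ for the Legendre system.*

*Proof.* By the Cauchy–Schwarz inequality, $v(x)^2\le\|v\|_2^2\sum_{k\le N}e_k(x)^2$, and $\|v\|_2^2\le\|v\|^2/c$. In the first case the sum equals $(N+1)/(2\pi)$, because $\sin^2+\cos^2=1$. In the second it is at most $\sum_{k\le N}(2k+1)/2=(N+1)^2/2$. ∎

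Let $g$ be the orthogonal projection of $f$ onto $V_N$ with respect to $\|\cdot\|$. Denote the estimation error and the total error by

$$u=\widehat f_N-g,\qquad h=\widehat f_N-f .$$

Then $u\in V_N$, and $h-u=g-f$ is orthogonal to $V_N$.

**LEMMA 2.2.** *There is a random variable $\Delta\ge0$ with $E\Delta^2\le(3N+2)/n$ such that*

$$\|u\|^4\le\Delta^2\bigl(\sigma^2\|u\|^2+\|uh\|^2\bigr). \tag{3}$$

*Proof.* Consider the space

$$W=\{p(x)+y\,q(x):\ p\in V_{2N},\ q\in V_N\},$$

of dimension $3N+2$. Under $\mu$, the error $y-f(x)$ is centred and independent of $x$, so

$$M(p+yq)=M(p+fq),\qquad \|p+yq\|^2=\|p+fq\|^2+\sigma^2\|q\|^2. \tag{4}$$

In particular $\|\cdot\|$ is a norm on $W$. Choose an orthonormal basis $(\varphi_j)$ of $W$ and set

$$\Delta^2=\sum_{j=1}^{3N+2}(M_n\varphi_j-M\varphi_j)^2 .$$

Each term has expectation $\operatorname{Var}\varphi_j(x_1,y_1)/n\le1/n$. Expanding $w$ in this basis and applying the Cauchy–Schwarz inequality gives, for every sample,

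$$(M_nw-Mw)^2\le\Delta^2\|w\|^2\qquad\text{for all }w\in W .$$

Take $w=u\,(\widehat f_N-y)$, which lies in $W$ because $u\widehat f_N\in V_{2N}$. By (1), $M_nw=0$. By (4), $Mw=M(uh)=\|u\|^2$ and $\|w\|^2=\|uh\|^2+\sigma^2\|u\|^2$. This is (3). ∎

Lemma 2.1 gives $\|uh\|\le K_N\|u\|\,\|h\|$, so (3) implies $\|u\|^2\le\Delta^2(\sigma^2+K_N^2\|h\|^2)$. Since $\|h\|^2=\|u\|^2+\|f-g\|^2$, we obtain

$$(1-K_N^2\Delta^2)\,\|f-\widehat f_N\|^2\le\|f-g\|^2+\sigma^2\Delta^2. \tag{5}$$

If $\varrho\le D$, then $\|f-g\|^2\le\|f-\sum_{k\le N}c_ke_k\|^2\le Dp_N$. Hence either $K_N^2\Delta^2>1/2$ or $c\|f-\widehat f_N\|_2^2\le2(Dp_N+\sigma^2\Delta^2)$. By Markov's inequality, for every $\varepsilon>0$,

$$P\bigl(\|f-\widehat f_N\|_2>\varepsilon\bigr)\le\frac{2K_N^2(3N+2)}{n}+\frac{2}{c\varepsilon^2}\Bigl(Dp_N+\sigma^2\frac{3N+2}{n}\Bigr).$$

The right side tends to zero when $N\to\infty$ and $NK_N^2/n\to0$. With the two values of $K_N$, this proves the following theorems.

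**THEOREM 2.1.** *Let $f\in L^2[0,2\pi]$ and $0<c\le\varrho\le D$. For even integers $N(n)\to\infty$ with $N(n)^2/n\to0$, the trigonometric estimator satisfies*

$$\|f-\widehat f_{N(n)}\|_2\to0\quad\text{in probability}.$$

**THEOREM 2.2.** *Let $f\in L^2[-1,1]$ and $0<c\le\varrho\le D$. For integers $N(n)\to\infty$ with $N(n)^3/n\to0$, the polynomial estimator satisfies*

$$\|f-\widehat f_{N(n)}\|_2\to0\quad\text{in probability}.$$

## 3. Consistency in the uniform norm

Now let $f$ be bounded. No upper bound on $\varrho$ is needed. In (3) we put the supremum on the other factor, $\|uh\|\le\|u\|\,\|h\|_\infty$, and get

$$\|u\|\le\Delta(\sigma+\|h\|_\infty).$$

For $v\in V_N$, the function $g-v$ is the projection of $f-v$, so $\|g-v\|\le\|f-v\|\le\|f-v\|_\infty$. Write $h=u+(g-v)+(v-f)$, apply Lemma 2.1 to the first two terms, and take the infimum over $v$. The result is

$$(1-K_N\Delta)\,\|f-\widehat f_N\|_\infty\le\sigma K_N\Delta+(K_N+1)\,d_N(f). \tag{6}$$

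If $NK_N^2/n\to0$, then $K_N\Delta\to0$ in probability. Uniform consistency therefore follows once $(K_N+1)d_N(f)\to0$. In the trigonometric case, (2) shows that this quantity is $O(N^{1/2-\alpha})$. In the Legendre case it is $O(Nd_N(f))$. This proves the next two theorems.

**THEOREM 3.1.** *Let $\varrho\ge c>0$ on $[0,2\pi]$, and let $f$ be $2\pi$-periodic and Lipschitz of order $\alpha\in(1/2,1]$. For even integers $N(n)\to\infty$ with $N(n)^2/n\to0$, the trigonometric estimator satisfies*

$$\|f-\widehat f_{N(n)}\|_\infty\to0\quad\text{in probability}.$$

**THEOREM 3.2.** *Let $\varrho\ge c>0$ on $[-1,1]$, and let $f\in C[-1,1]$ have $d_N(f)=o(1/N)$. For integers $N(n)\to\infty$ with $N(n)^3/n\to0$, the polynomial estimator satisfies*

$$\|f-\widehat f_{N(n)}\|_\infty\to0\quad\text{in probability}.$$

These conclusions imply the uniform pointwise consistency stated in [9], namely $\sup_xP(|f(x)-\widehat f_{N(n)}(x)|>\varepsilon)\to0$ for every $\varepsilon>0$.

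## 4. A necessary condition for mean-square consistency

Here $(e_k)$ is any complete orthonormal system of functions analytic in $(a,b)$, and $\varrho$ need not be bounded below. As in [9], the estimator is considered for $N+1\le n$.

**THEOREM 4.1.** *Let $\varrho\le D$, and let $f\in L^2[a,b]$ have infinitely many nonzero coefficients $c_k$. If $E\|f-\widehat f_{N(n)}\|_2^2\to0$, then $N(n)\to\infty$ and $N(n)/n\to0$.*

*Proof.* A nonzero element of $V_N$ has at most countably many zeros. Hence each new observation point almost surely lowers the dimension of the subspace of $V_N$ vanishing at the points drawn so far, until that dimension is zero. The minimizer is thus almost surely unique, and $\widehat c_k=\sum_ia_{ki}y_i$ with weights $a_{ki}$ depending only on $x_1,\dots,x_n$.

The data $y_i=e_k(x_i)$ would be fitted exactly by $e_k$, so $\sum_ia_{ki}e_k(x_i)=1$. Taking expectations and using the Cauchy–Schwarz inequality gives

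$$1\le E\sum_ia_{ki}^2\cdot E\sum_ie_k(x_i)^2\le nD\,E\sum_ia_{ki}^2 .$$

Given the points, $\widehat c_k$ has variance $\sigma^2\sum_ia_{ki}^2$. Therefore $E(\widehat c_k-c_k)^2\ge\sigma^2/(nD)$, and Parseval's identity yields

$$E\|f-\widehat f_N\|_2^2\ge\frac{\sigma^2(N+1)}{nD}+p_N .$$

Both terms must tend to zero along $N=N(n)$. The first gives $N(n)/n\to0$. The second gives $N(n)\to\infty$, since $p_N>0$ for every $N$. ∎

## 5. Conclusions

All four consistency theorems follow from inequality (3), whose only probabilistic input is the variance of a sample mean. Their proofs use no eigenvalue estimate and no inverse matrix, and they do not require the minimizer to be unique.

The argument also gives the usual rate. When $NK_N^2/n\to0$, (5) yields

$$\|f-\widehat f_N\|^2\le(1+o_P(1))\inf_{v\in V_N}\|f-v\|^2+O_P(N/n).$$

Since $\bigcup_NV_N$ is dense in $L^2(\varrho\,dx)$, the assumption $\varrho\le D$ in Theorems 2.1 and 2.2 can be replaced by $\int f^2\varrho<\infty$. The argument does not reach the wider range $K_N^2\log N/n\to0$ obtained by matrix concentration in [1, 3], which lies beyond the theorems of [9].

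Finally, (5) and (6) use only the constant $K_N$ and the dimension of the span of products of elements of $V_N$. Consider, for fixed $d$, the trigonometric polynomials on $[0,2\pi]^d$ of degree at most $l$ in each variable. They form a space of dimension $m=(2l+1)^d$, their products lie in a space of dimension at most $2^dm$, and Lemma 2.1 holds with $K^2=m/((2\pi)^dc)$. The same proof therefore gives the multivariate form of Theorem 2.1 when $m\to\infty$ and $m^2/n\to0$.
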